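\documentclass[a4paper,12pt]{article}
\usepackage{amsfonts,amsmath,bbm,hyperref}

\newcommand{\bbl}{\mathbbm 1}
\newcommand{\E}{\mathbbm E}
\newcommand{\fbar}{{\overline F}}
\newcommand{\Q}{\mathcal Q}
\newcommand{\A}{\mathcal A}

\title{Score-free models for survival times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We determine all survival models with continuous hazards for which,
  under independent right-censoring, the best fit is the same for
  every Bregman type scoring rule.  The only such scale families are
  the exponential and the exponential with a Pareto tail.  The latter
  gives a robust estimator of a failure rate that requires no model
  for the censoring.
\end{abstract}

\section{Scores and models}
\label{sec:setup}

A survival time $T>0$ is right-censored at an independent time
$C\in(0,\infty]$, with distribution $\Pi$ and survivor function
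$\fbar_\Pi$.  The data are $M=\min\{T,C\}$ and $\Delta=\bbl(T\le C)$.
We describe a quoted distribution for $T$ by its hazard function $f$,
allowing mass at infinity.

Take $\psi$ concave on $(0,\infty)$, with $\psi'$ any selection of
supergradients, and put $\gamma(x)=\psi(x)-x\psi'(x)$.  Dawid
\cite{dawid} shows that the score
\begin{equation}
  \label{eq:score}
  S(m,\delta;f)=\int_0^m\gamma\{f(u)\}\,du+\psi'\{f(m)\}\,\delta
\end{equation}
is proper, whatever $\Pi$ may be.  If the true hazard is $y$, and $w$
is the survivor function of $M$, the excess expected score is
\begin{equation}
  \label{eq:disc}
  d(y,f)=\int_0^\infty\rho\{y(u),f(u)\}\,w(u)\,du\ \in[0,\infty],
\end{equation}
where $\rho(z,x)=\psi(x)+(z-x)\psi'(x)-\psi(z)$.  Different choices of
$\psi$ will usually select different members of a model.  But Dawid
observes that, in the exponential model, they all give the estimate
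$\sum\delta_i/\sum m_i$.  Which other models behave like this?

A {\em model\/} is a set $\Q$ of hazard functions.  We call it {\em
  continuous\/} if each $f\in\Q$ is positive and continuous on
$(0,\infty)$, is integrable near $0$, and has a limit
$f(0)\in[0,\infty]$ at $0$.  This covers the Weibull, gamma,
log-normal, log-logistic and Gompertz families.  We do not assume that
$\Q$ is convex, closed or finite-dimensional.

A {\em regime\/} is a pair $(y,\Pi)$ in which $y$ is measurable and
bounded away from $0$ and $\infty$, and $\fbar_\Pi(u)>0$ for all
finite $u$.  Then $w$ is positive and integrable.  We do not require
$y\in\Q$.  A {\em common fit\/} for the regime is a member $p\in\Q$
that minimises $d(y,\cdot)$ over $\Q$ for every $\psi$ simultaneously.
We call $\Q$ {\em score-free\/} if every regime has a common fit.  The
corresponding property of finite samples is treated in
\S\ref{sec:est} and \S\ref{sec:samples}.

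\section{Capped models}
\label{sec:capped}

Let $I$ be a non-degenerate interval that is relatively closed in
$(0,\infty)$, with interior $I^\circ$.  Given a Borel set
$D\subseteq(0,\infty)$ and a Borel function
$b:(0,\infty)\to(0,\infty]$, define the {\em capped model\/}
$\{f_\alpha:\alpha\in I\}$ by
\begin{equation}
  \label{eq:cap}
  f_\alpha(t)=
  \begin{cases}
    \min\{\alpha,b(t)\}&(t\in D)\\
    b(t)&(t\notin D).
  \end{cases}
\end{equation}
Put $D_\theta=\{t\in D:b(t)>\theta\}$.  Writing $|\cdot|$ for Lebesgue
measure, consider the condition
\begin{equation}
  \label{eq:rate}
  \theta\,|D_\theta\cap(0,m)|\ \text{ is non-decreasing in }
  \theta\in I^\circ,\ \text{ for each }m>0.
\end{equation}
The sets $D_\theta$ shrink as $\theta$ increases, and \eqref{eq:rate}
limits the rate at which they do so.  Our result is the following.

\begin{quote}\em
  A continuous model with more than one member is score-free if and
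  only if it is a capped model satisfying \eqref{eq:rate}.  The
  representation \eqref{eq:cap} can then be chosen so that
  $f_\alpha(0)=\alpha$, $b=\sup_{f\in\Q}f$, and $D$ is the set of
  times at which the members of $\Q$ do not all agree.
\end{quote}

In particular such a model can have only one free parameter.  The
exponential model is the case $I=D=(0,\infty)$, $b\equiv\infty$.

\section{Threshold scores}
\label{sec:thresh}

For a Borel set $A\subseteq(0,\infty)$, let $N(A)=\Pr(M\in A,\Delta=1)$
and $W(A)=\int_Aw$ be the expected number of failures and the expected
time at risk in $A$.  For $\theta>0$ put
\begin{equation}
  \label{eq:G}
  G_\theta(A):=N(A)-\theta W(A)=\int_A\{y(u)-\theta\}\,w(u)\,du.
\end{equation}
The choice $\psi(x)=\min\{x,\theta\}$, $\psi'(x)=\bbl(x\le\theta)$
gives
\begin{equation}
  \label{eq:elem}
  \rho(z,x)=(z-\theta)\{\bbl(z>\theta)-\bbl(x>\theta)\},
\end{equation}
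and so $d(y,f)=G_\theta\{y>\theta\}-G_\theta\{f>\theta\}$.  Hence a
common fit $p$ satisfies
\begin{equation}
  \label{eq:crit}
  G_\theta\{p>\theta\}\ge G_\theta\{f>\theta\}
  \qquad(f\in\Q,\ \theta>0).
\end{equation}
On taking limits from the left in $\theta$, \eqref{eq:crit} implies
\begin{equation}
  \label{eq:crit2}
  G_\theta\{p\ge\theta\}\ge G_\theta\{f\ge\theta\}
  \qquad(f\in\Q,\ \theta>0).
\end{equation}

For general $\psi$, monotonicity of $\psi'$ supplies locally finite
measures $\mu$ and $\nu$ on $(0,\infty)$ such that, for $x<x'$,
\begin{equation}
  \label{eq:mix}
  \begin{split}
    \psi'(x)-\psi'(x')&=\mu[x,x')+\nu(x,x']\\
    \gamma(x')-\gamma(x)&=\int_{[x,x')}\theta\,\mu(d\theta)
    +\int_{(x,x']}\theta\,\nu(d\theta).
  \end{split}
\end{equation}
Here $\nu$ carries the jumps $\psi'(\theta-)-\psi'(\theta)$.  Now
$\rho(z,x)=\int_x^z\{\psi'(x)-\psi'(s)\}\,ds$.  So $\rho$ is the
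$\mu$-integral of \eqref{eq:elem}, plus the $\nu$-integral of
\eqref{eq:elem} with $\ge$ in place of $>$.  These integrands are
non-negative.  By Tonelli's theorem, $p\in\Q$ is therefore a common
fit if and only if \eqref{eq:crit} holds.\footnote{Nothing changes if
  only smooth, strictly concave $\psi$ are admitted.  Take smooth,
  positive, strictly decreasing $\psi_n'$, dominated by a bounded
  integrable function and tending pointwise to $\bbl(x\le\theta)$.
  The discrepancies then converge, by dominated convergence, and
  \eqref{eq:crit} again follows.}

\section{Sufficiency}
\label{sec:suff}

In a capped model, the part of $\{f_\alpha>\theta\}$ outside $D$ does
not depend on $\alpha$.  The part inside $D$ is $D_\theta$ if
$\alpha>\theta$, and is empty otherwise.  So, up to a term not
involving $\alpha$,
\begin{equation}
  \label{eq:step}
  G_\theta\{f_\alpha>\theta\}=U(\theta)\,\bbl(\alpha>\theta),
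\end{equation}
where
\begin{equation}
  \label{eq:U}
  U(\theta):=G_\theta(D_\theta)
  =\E\left\{\Delta\,\bbl(M\in D_\theta)-\theta\,|D_\theta\cap(0,M)|\right\}.
\end{equation}
The function $U$ is right-continuous.  Thus $f_{\widehat\alpha}$
satisfies \eqref{eq:crit} if and only if, for $\theta\in I^\circ$,
\begin{equation}
  \label{eq:sign}
  U(\theta)\ge0\quad(\theta<\widehat\alpha),\qquad
  U(\theta)\le0\quad(\theta>\widehat\alpha).
\end{equation}
Under \eqref{eq:rate}, the quantity inside the expectation in
\eqref{eq:U} is non-increasing on $I^\circ$, and hence so is $U$.  By
\eqref{eq:G}, $U(\theta)\ge0$ for $\theta\le\inf y$, and
$U(\theta)\le0$ for $\theta\ge\sup y$.  Since $I$ is closed in
$(0,\infty)$, some $\widehat\alpha\in I$ satisfies \eqref{eq:sign}.
The model is therefore score-free.

\subsection{Estimation}
\label{sec:est}

The same holds for any finite sample $(m_i,\delta_i)$, $i=1,\dots,n$.
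Put
\begin{equation}
  \label{eq:Un}
  U_n(\theta)=\sum_i\left\{\delta_i\,\bbl(m_i\in D_\theta)
    -\theta\,|D_\theta\cap(0,m_i)|\right\},
\end{equation}
which is right-continuous and, under \eqref{eq:rate}, non-increasing
on $I^\circ$.  By \eqref{eq:score} and \eqref{eq:mix}, raising the
parameter from $\alpha$ to $\alpha'$ reduces the total score by
\[
  \int_{[\alpha,\alpha')}U_n(\theta)\,\mu(d\theta)
  +\int_{(\alpha,\alpha']}U_n(\theta-)\,\nu(d\theta).
\]
So any $\widehat\alpha\in I$ at which $U_n$ changes sign, in the sense
of \eqref{eq:sign}, minimises the total score for every $\psi$.  When
$\psi$ is strictly concave, $\mu+\nu$ charges every open interval, and
there are no other minimisers.  Thus all strictly concave rules have
the same set of estimates.  These are the maximum likelihood
estimates, which arise from $\psi(x)=x-x\log x$.

\section{Necessity}
\label{sec:nec}

Suppose now that $\Q$ is score-free.  Let $\A_\theta$ be the
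collection of sets $\{f>\theta\}$, for $f\in\Q$.  In a given regime,
call a member of $\A_\theta$ {\em $\theta$-optimal\/} if it maximises
$G_\theta$ over $\A_\theta$.  For a common fit $p$, the set
$\{p>\theta\}$ is $\theta$-optimal for every $\theta$.  In particular,
by \eqref{eq:G}:
\begin{equation}
  \label{eq:pin}
  \text{if $A\in\A_\theta$, $y>\theta$ on $A$ and $y<\theta$ off $A$,
    then $\{p>\theta\}=A$ a.e.}
\end{equation}
Continuity is not used until \S\ref{sec:cont}, and until then we
identify sets that differ by a Lebesgue null set.

\subsection{Nesting}
\label{sec:nest}

Given $y$, choose $L>\sup y$, and give $C$ the hazard $L-y$, so that
$w(u)=e^{-Lu}$.  We show that, in such a regime,
\begin{equation}
  \label{eq:nest}
  \text{if $A$ is $\theta$-optimal, $B$ is $\theta'$-optimal and
    $\theta<\theta'$, then $B\subseteq A$.}
\end{equation}

Let $\phi\ge0$ be smooth, with compact support in $(0,\infty)$.  For
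small $\eta>0$ define $\tilde w$ and $\tilde y$ by
\[
  \tilde w=w-\eta\phi,\qquad
  (\tilde y-\theta)\,\tilde w=(y-\theta)\,w-\eta^2w\,\bbl_{A^c}.
\]
As $\eta\to0$ we have $\tilde y\to y$ and $-\tilde w'/\tilde w\to L$,
both uniformly.  So for small $\eta$ the pair $(\tilde y,\tilde w)$
comes from a regime, with censoring hazard
$-\tilde w'/\tilde w-\tilde y$.  For any Borel set $E$,
\begin{align*}
  \tilde G_\theta(E)&=G_\theta(E)-\eta^2W(E\setminus A)\\
  \tilde G_{\theta'}(E)&=G_{\theta'}(E)
  +\eta(\theta'-\theta)\int_E\phi-\eta^2W(E\setminus A).
\end{align*}
By the first line, every $\theta$-optimal set of the new regime lies
in $A$.  If $\tilde p$ is a common fit for that regime, then
$E:=\{\tilde p>\theta'\}\subseteq\{\tilde p>\theta\}\subseteq A$.
Also $\tilde G_{\theta'}(E)\ge\tilde G_{\theta'}(B)$, whereas
$G_{\theta'}(E)\le G_{\theta'}(B)$.  The second line therefore gives
\[
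  \int_A\phi\ \ge\ \int_E\phi\ \ge\
  \int_B\phi-\frac{\eta\,W(B\setminus A)}{\theta'-\theta}.
\]
Letting $\eta\to0$, and then varying $\phi$, we obtain
\eqref{eq:nest}.

\subsection{Unions and intersections}
\label{sec:lattice}

Fix $f,g\in\Q$.  Call $\theta$ {\em ordinary\/} if $\{f=\theta\}$ and
$\{g=\theta\}$ are null, as is so for all but countably many $\theta$.
For such $\theta$, put $A=\{f>\theta\}$ and $B=\{g>\theta\}$.  Take
$y=2\theta$ on $A\cap B$, $y=\theta/2$ off $A\cup B$, and $y=\theta$
elsewhere.  Use the censoring of \S\ref{sec:nest}, and let $p$ be a
common fit.

The Borel sets that maximise $G_\theta$ are exactly those lying
between $A\cap B$ and $A\cup B$.  So $A$ and $B$ are both
$\theta$-optimal, and by \eqref{eq:crit} and \eqref{eq:crit2} both
$\{p>\theta\}$ and $\{p\ge\theta\}$ lie between these bounds.  By
\eqref{eq:nest}, the set $\{p>\theta'\}$ is contained in $A\cap B$
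when $\theta'>\theta$, and contains $A\cup B$ when $\theta'<\theta$.
Letting $\theta'\to\theta$ from each side,
\begin{equation}
  \label{eq:both}
  \{p>\theta\}=A\cap B,\qquad\{p\ge\theta\}=A\cup B.
\end{equation}

Now take any $\theta_0>0$, and put $h=\max\{f,g\}$.  Let $q$ be a
common fit when $y$ is $h$ truncated to the range
$[\theta_0/2,2\theta_0]$.  For ordinary
$\theta\in(\theta_0,2\theta_0)$, the only Borel set maximising
$G_\theta$ is $\{h\ge\theta\}$.  By \eqref{eq:both}, this has the form
$\{p\ge\theta\}$ for some $p\in\Q$.  So \eqref{eq:crit2} forces
$\{q\ge\theta\}=\{h\ge\theta\}$.  Letting $\theta\downarrow\theta_0$,
we get $\{h>\theta_0\}=\{q>\theta_0\}\in\A_{\theta_0}$.  The same
argument applies to $h=\min\{f,g\}$, using strict inequalities and
\eqref{eq:crit}.  Hence
\begin{equation}
  \label{eq:lattice}
  \text{each $\A_\theta$ is closed under finite unions and
    intersections.}
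\end{equation}

\subsection{Raising the hazard}
\label{sec:raise}

Let $c>0$, and let $\theta<\theta'$ be close enough that
\begin{equation}
  \label{eq:close}
  2(\theta'-\theta)<(2\theta-\theta')\,e^{-\theta'c}.
\end{equation}
Given $A\in\A_\theta$ and $B\in\A_{\theta'}$, we find $q\in\Q$ with
\begin{equation}
  \label{eq:raise}
  \{q>\theta\}=A,\qquad\{q>\theta'\}\supseteq A\cap B\cap(0,c).
\end{equation}
Both regimes used for this have $C=\infty$.

First take $y=2\theta'$ on $A$ and $y=\theta/2$ off $A$, and let $q$
be a common fit.  By \eqref{eq:pin}, $\{q>\theta\}=A$.  Put
$E=\{q>\theta'\}$.  Suppose $E'\in\A_{\theta'}$ and $E'\subseteq A$.
Comparing $E$ with $E\cup E'$, as \eqref{eq:lattice} permits, gives
$\theta'W(E'\setminus E)=G_{\theta'}(E'\setminus E)\le0$.  So $E$
contains every member of $\A_{\theta'}$ that lies in $A$.

Suppose that $R:=\{A\cap B\cap(0,c)\}\setminus E$ is not null.  For
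$L>\theta'$, take the second regime
\[
  y=L\ \text{ on }R,\qquad y=\theta'\ \text{ on }A\setminus R,\qquad
  y=2\theta-\theta'\ \text{ off }A,
\]
with common fit $p$.  Again $\{p>\theta\}=A$.  So $E':=\{p>\theta'\}$
lies in $A$, hence in $E$, and hence misses $R$.  Comparing $E'$ with
$E'\cup B$,
\[
  0\ \ge\ G_{\theta'}(B\setminus E')\ \ge\
  (L-\theta')\,W(R)-2(\theta'-\theta)\,W(0,\infty).
\]
Here $W(0,\infty)\le1/(2\theta-\theta')$, while
\[
  L\,W(R)\ \ge\ e^{-\theta'c}\int_RL\,e^{-L|R\cap(0,u)|}\,du
  \ =\ e^{-\theta'c}\left(1-e^{-L|R|}\right).
\]
Letting $L\to\infty$ contradicts \eqref{eq:close}.  Thus $R$ is null,
and \eqref{eq:raise} holds.

\subsection{Comparing two members}
\label{sec:cont}

From now on $\Q$ is continuous, and $\{f>\theta\}$ denotes the actual
open subset of $(0,\infty)$.  We show, in three steps, that for
$f,g\in\Q$ and $t>0$,
\begin{equation}
  \label{eq:key}
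  f(t)<g(t)\quad\Longrightarrow\quad f(0)=f(t)<g(t)\le g(0).
\end{equation}

\paragraph{Step 1: $f$ is constant on each component of $\{f<g\}$.}
Otherwise some component contains points $t_1,t_2$ with
$f(t_1)<\theta<f(t_2)$ for some $\theta$.  Put $A=\{f>\theta\}$.  The
points having a neighbourhood almost contained in $A$, and those
having a neighbourhood almost contained in $A^c$, form disjoint open
sets.  These contain $t_2$ and $t_1$ respectively.  By connectedness,
the component has a point $t$ whose neighbourhoods all meet both $A$
and $A^c$ in positive measure.  Then $f(t)=\theta<g(t)$.

Choose $c>t$, and $\theta'\in(\theta,g(t))$ satisfying
\eqref{eq:close}.  Apply \eqref{eq:raise} with $B=\{g>\theta'\}$,
which is a neighbourhood of $t$.  Approaching $t$ through $A^c$ gives
$q(t)\le\theta$, while approaching through $A$ gives $q(t)\ge\theta'$.
This is a contradiction.

We note a consequence, valid for all $f,g\in\Q$:
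\begin{equation}
  \label{eq:comp}
  \text{a component $J$ of $\{g>\theta\}$ lies in $\{f>\theta\}$ or
    is disjoint from it.}
\end{equation}
Indeed $\{t\in J:f(t)\le\theta\}$ is closed in $J$, and by Step~1 it
is also open.

\paragraph{Step 2: if $f(t)<g(t)$, then $f(0)\le f(t)$ and $g(t)\le g(0)$.}
Take $f(t)<\theta<\theta'<g(t)$, and put $A=\{f>\theta\}$ and
$B=\{g>\theta'\}$.  Then $t\in B\setminus A$.  Let
$l=\inf(B\setminus A)$, and suppose $l>0$.  Since $g(l)\ge\theta'$,
the point $l$ lies in a component $J$ of $\{g>\theta\}$.  Now $J$
meets $B\setminus A$, so by \eqref{eq:comp} it is disjoint from $A$.
The non-empty interval $J_-:=J\cap(0,l)$ is therefore disjoint from
both $A$ and $B$.

Take $y=2\theta'$ on $B$ and $y=\theta/2$ off $B$.  Let $C=\infty$
with probability $\epsilon>0$, and $C=l$ otherwise.  By
\eqref{eq:pin}, a common fit $p$ has $\{p>\theta'\}=B$ a.e.  So $p$
exceeds $\theta$ somewhere in $J$, and by \eqref{eq:comp} it does so
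throughout $J$.  Comparing $\{p>\theta\}$ with its intersection with
$A$, as \eqref{eq:lattice} permits,
\[
  0\ \le\ G_\theta(\{p>\theta\}\setminus A)\ \le\
  2\theta'\,W(B\setminus A)-\tfrac12\theta\,W(J_-).
\]
But $W(B\setminus A)\le2\epsilon/\theta$, whereas $W(J_-)$ is positive
and does not depend on $\epsilon$.  For small $\epsilon$ this is a
contradiction.

Hence $l=0$, which gives $f(0)\le\theta$ and $g(0)\ge\theta'$.  Now
let $\theta\downarrow f(t)$ and $\theta'\uparrow g(t)$.

\paragraph{Step 3: if $f(t)<g(t)$, then $f(0)=f(t)$.}
Otherwise, by Step~2, we can choose $c>t$ and
\[
  f(0)<\theta<f(t)<\theta'<g(t)
\]
satisfying \eqref{eq:close}.  Apply \eqref{eq:raise} with
$A=\{f>\theta\}$ and $B=\{g>\theta'\}$.  As $A\cap B$ is a
neighbourhood of $t$, we have $q(t)\ge\theta'>f(t)$.  As $A$ misses an
initial interval, we have $q(0)\le\theta<q(t)$.  This contradicts
Step~2 for the pair $(f,q)$, and completes the proof of
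\eqref{eq:key}.

\subsection{The form of the model}
\label{sec:form}

Suppose $\Q$ has more than one member.  By \eqref{eq:key}, distinct
members have distinct values at $0$.  So we can write
$\Q=\{f_\alpha:\alpha\in I\}$, where $f_\alpha(0)=\alpha$ and $I$ is
some subset of $[0,\infty]$.  Put $b=\sup_\alpha f_\alpha$, and let
$D$ be the open set on which the members do not all agree.

Let $t\in D$.  If $f_\alpha(t)<b(t)$, then some member is larger at
$t$, and \eqref{eq:key} gives $f_\alpha(t)=\alpha$.  If
$f_\alpha(t)=b(t)$, then some member is smaller at $t$, and
\eqref{eq:key} gives $b(t)\le\alpha$.  This proves \eqref{eq:cap}.

Any two members differ throughout some initial interval, on which the
smaller is constant.  Since hazards are positive, $0\notin I$.  It
also follows that $D$ contains an initial interval, and so does
$D_\theta$ for each $\theta<\sup I$.  For $\inf I<\theta<\sup I$,
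\eqref{eq:crit} and \eqref{eq:step} show that any common fit
$f_{\widehat\alpha}$ satisfies
\begin{equation}
  \label{eq:force}
  \widehat\alpha>\theta\ \text{ if }U(\theta)>0,\qquad
  \widehat\alpha\le\theta\ \text{ if }U(\theta)<0.
\end{equation}
Take $y\equiv a$, for any positive finite $a\in[\inf I,\sup I]$.  Then
$U(\theta)=(a-\theta)W(D_\theta)$, so that \eqref{eq:force} gives
$\widehat\alpha=a$.  Hence $I\cap(0,\infty)$ is a non-degenerate
interval, closed in $(0,\infty)$.

Suppose that \eqref{eq:rate} fails.  Then there are $\theta<\theta'$
in $I^\circ$, and $m,x>0$, with
\[
  \theta'\,|D_{\theta'}\cap(0,m)|\ <\ x\ <\ \theta\,|D_\theta\cap(0,m)|.
\]
For small $\epsilon>0$, take $y=\epsilon^{-1}\log(1+x)$ on
$(0,\epsilon)$, and $y=\epsilon$ thereafter.  Take $\fbar_\Pi(u)=1$
for $u<m$, and $\fbar_\Pi(u)=\epsilon e^{-u}$ for $u\ge m$.  Then
$N(0,\epsilon)=x/(1+x)$.  As $\epsilon\to0$, the remaining mass of $N$
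tends to $0$, and $w\to\bbl_{(0,m)}/(1+x)$ in $L^1$.  Since $D_\theta$
and $D_{\theta'}$ both contain an initial interval,
\begin{align*}
  (1+x)\,U(\theta)&\to x-\theta\,|D_\theta\cap(0,m)|<0\\
  (1+x)\,U(\theta')&\to x-\theta'\,|D_{\theta'}\cap(0,m)|>0.
\end{align*}
For small $\epsilon$, \eqref{eq:force} now requires both
$\widehat\alpha\le\theta$ and $\widehat\alpha>\theta'$, which is
impossible.  So \eqref{eq:rate} holds.

Finally, suppose $\infty\in I$.  Then $f_\infty=b$, and for any
$\theta_0\in I^\circ$, \eqref{eq:rate} gives
\[
  \int_0^1b(u)\,du\ \ge\ \int_{\theta_0}^\infty|D_\theta\cap(0,1)|\,d\theta
  \ \ge\ \theta_0\,|D_{\theta_0}\cap(0,1)|
  \int_{\theta_0}^\infty\frac{d\theta}\theta\ =\ \infty.
\]
This contradicts the integrability of $f_\infty$ near $0$.  So
$I\subseteq(0,\infty)$, and the result stated in \S\ref{sec:capped} is
proved.

\subsection{Finite samples}
\label{sec:samples}

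For compact models, agreement of the estimates in finite samples leads
to the same conclusion.  Let $\Q$ be a continuous model in which every
sequence has a subsequence converging to a member of $\Q$, uniformly
on compact subsets of $(0,\infty)$.  Suppose that, for every sample
containing a failure, some member minimises the total score for all
$\psi$.  We show that $\Q$ is score-free.

Sample repeatedly from a regime, and let $p_n$ be such a minimiser for
the first $n$ observations.  Taking $\psi(x)=\min\{x,\theta\}$ shows
that $p_n$ satisfies \eqref{eq:crit}, with $N$ and $W$ replaced by
their empirical versions.  Almost surely these converge weakly to $N$
and $W$.  Fix such a realisation, and pass to a subsequence along
which $p_n\to p\in\Q$.  Given $f\in\Q$, the extended continuous
mapping theorem yields \eqref{eq:crit} for every $\theta$ at which
$\{p=\theta\}$ and $\{f=\theta\}$ are null.  Right-continuity extends
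it to all $\theta$, so $p$ is a common fit.

\section{Examples}
\label{sec:ex}

\subsection{Differentiable hazards}

Let $\Q$ be a continuous score-free model with more than one member,
and suppose all its hazards are differentiable on $(0,\infty)$.  By
\eqref{eq:key}, $b>\inf I$ on $D$.  If some $f_{\alpha'}$ had a
non-zero derivative at a point $t\in D$, then $\alpha:=f_{\alpha'}(t)$
would lie strictly between $\inf I$ and $\alpha'$.  But then
$f_\alpha$, which equals $\min\{\alpha,f_{\alpha'}\}$ on $D$, would
not be differentiable at $t$.  So $f_\alpha\equiv\alpha$ on the
initial component of $D$.  That component can have no finite
end-point, since all members would agree there.

Thus, with differentiable hazards, the only non-trivial score-free
models are the exponential model and its restrictions to an interval
of rates.

\subsection{Decreasing and other caps}

Take $I=D=(0,\infty)$, and let $b$ decrease continuously and strictly
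from $\infty$ to $0$, with inverse $r$.  Then
\[
  \theta\,|D_\theta\cap(0,m)|=\min\{\theta m,\ \theta r(\theta)\}.
\]
So the model is score-free if and only if $t\,b(t)$ is non-increasing.
Its members are exponential up to time $r(\alpha)$, and then follow a
common hazard that falls at least as fast as $1/t$.

The cap need not be monotone.  Take $b(t)=1/(1-|t-2|)$ for $1<t<3$,
and $b=\infty$ elsewhere.  Then $\theta\,|D_\theta\cap(0,m)|$ is
continuous in $\theta$, and is made up of pieces of the forms
$\theta m$, $\theta+1$ and (only when $m>2$) $\theta(m-2)+2$.  So
\eqref{eq:rate} holds.

\subsection{Scale families}

Let $\Q$ be a non-empty continuous score-free model that is unaffected
by a change in the unit of time.  That is, if $f\in\Q$, then
$t\mapsto sf(st)$ is in $\Q$ for every $s>0$.  There is more than one
member, since the only invariant hazards are multiples of $1/t$, which
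are not integrable near $0$.  Invariance forces $I=D=(0,\infty)$ and
$b(t)=s\,b(st)$.  Hence
\begin{equation}
  \label{eq:pareto}
  f_\alpha(t)=\min\{\alpha,\ k/t\}\qquad(\alpha>0),
\end{equation}
for some fixed $k\in(0,\infty]$.  Conversely \eqref{eq:pareto} is
score-free, since $\theta\,|D_\theta\cap(0,m)|=\min\{\theta m,k\}$.

The case $k=\infty$ is the exponential model.  For finite $k$, the
survivor function is $e^{-\alpha t}$ up to $t=k/\alpha$, and
$e^{-k}(k/\alpha t)^k$ thereafter.  This is an exponential
distribution with a Pareto tail of index $k$.

\section{Application to robust estimation of a rate}
\label{sec:robust}

In the exponential model, no choice of $\psi$ gives protection against
outliers, since one very large $m_i$ drives $\sum\delta_i/\sum m_i$
towards $0$.  In the model \eqref{eq:pareto} with $k<\infty$, every
strictly concave $\psi$ does.  Here \eqref{eq:Un} becomes
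\begin{equation}
  \label{eq:Uk}
  U_n(\theta)=\sum_i\left\{\delta_i\,\bbl(\theta m_i<k)
    -\min(\theta m_i,k)\right\}.
\end{equation}
This starts from $n_1:=\sum\delta_i$, and decreases strictly until it
reaches $-nk$.  So if $n_1\ge1$ it changes sign at a single point
$\widehat\alpha$.  Unless a failure falls exactly at time
$k/\widehat\alpha$, this estimate is the ratio of failures to time at
risk, both counted only up to that time.

Each term of \eqref{eq:Uk} lies in $[-k,1]$.  Suppose $j$ observations
are replaced by arbitrary ones.  Then, uniformly over the
replacements, $U_n$ is at least $n_1-j-jk-o(1)$ as $\theta\to0$, and
at most $j-(n-j)k$ for large $\theta$.  So $\widehat\alpha$ stays
bounded away from $0$ and $\infty$ provided
\[
  j\,(1+k)<\min\{n_1,\ nk\}.
\]
For uncensored data this allows any fraction of contamination below
$\min\{1,k\}/(1+k)$.

Next suppose the true hazard equals $\alpha$ on $(0,k/\alpha)$, and is
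arbitrary thereafter.  For $\theta\ge\alpha$, each term of
\eqref{eq:Uk} has mean $(\alpha-\theta)\,W(0,k/\theta)$.  For
$\theta<\alpha$ the mean is positive, because the term is
non-increasing in $\theta$, and strictly so on $(0,\alpha]$ when
$\alpha m_i<k$.  By the law of large numbers, $\widehat\alpha$ is
consistent for $\alpha$, whatever the tail and whatever the
independent censoring.

If $T$ is exactly exponential, that formula for the mean holds for all
$\theta$.  At $\theta=\alpha$ each term is the usual counting-process
martingale, stopped at $k/\alpha$.  Its variance is thus
\[
  \pi_k:=\Pr(\Delta=1,\ M<k/\alpha)=\alpha\,W(0,k/\alpha).
\]
The terms are bounded, and almost surely continuous at
$\theta=\alpha$.  So $n^{-1/2}U_n(\alpha+x/\sqrt n)$ converges in
distribution to ${\cal N}(-x\pi_k/\alpha,\ \pi_k)$.  Since $U_n$ is
monotone, it follows that
\[
  \sqrt n\,(\widehat\alpha-\alpha)\ \longrightarrow\
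  {\cal N}(0,\ \alpha^2/\pi_k)
\]
in distribution.  The efficiency relative to $\sum\delta_i/\sum m_i$
is $\Pr(T<k/\alpha\mid\Delta=1)$.  Because $\fbar_\Pi$ is
non-increasing, this is at least $1-e^{-k}$.  Thus $k=1$ gives
efficiency at least $63\%$ under any independent censoring, and
breakdown point $1/2$ for uncensored data.  For $k=3$ the efficiency
is at least $95\%$, with up to a quarter of an uncensored sample
allowed to be contaminated.

\section*{Comment}

The score \eqref{eq:score} appears in \S3.5 of \cite{dm}.  Its
propriety, and the exponential example that prompted our question, are
in \cite{dawid}.  The closest other work concerns isotonic regression,
whose solution minimises all Bregman losses at once
\cite[Theorem~1.10]{bbbb}.  Jordan, M\"uhlemann and Ziegel \cite{jmz}
derive and extend this by optimising each level set separately, and
\S\ref{sec:thresh} follows their approach.  The mixture representation
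used there is due to Schervish \cite{schervish} and Ehm et al.\
\cite{ehm}.  The link between nested optimisers and lattices, used
here in the converse direction, is familiar from Topkis \cite{topkis}.
Patton \cite{patton} shows that parametric fits generally do depend on
the Bregman loss.  Kruglyak and Setterqvist \cite{ks} solve an
analogous classification problem, for bounded closed convex subsets of
Euclidean space and convex functions of the residuals.

Spliced exponential--Pareto distributions have been used in insurance
\cite{tv}.  Equation \eqref{eq:Uk} is a weighted martingale estimating
equation of the general kind studied in \cite{hjort}, and our argument
for its asymptotic normality is Huber's \cite{huber}.  Other robust
estimators for censored lifetimes are studied in \cite{clarke,dr}.  We
have not found the classification of \S\ref{sec:capped}, or the
score-free property of \eqref{eq:pareto}, in earlier work.

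Our classification is confined to continuous hazards.  The conclusions
of \S\S\ref{sec:nest}--\ref{sec:raise} hold without continuity, but we
have not determined all discontinuous score-free models.  The
non-exponential examples also rely on every subject being observed
from time $0$, so that the number at risk can only fall.  To see this,
take $k=1$ in \eqref{eq:pareto}.  Suppose one subject enters at time
$0$ and fails at time $0.1$, while two others enter at time $1$ and
are censored at time $2$.  Counting only time under observation gives
$U_3(1/2)=-0.05$ and $U_3(2)=0.8$, so no member of the model is
optimal at both thresholds.

\end{document}
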